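# How Much Throughput Does Average Driver Compliance Guarantee?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Routing control is usually designed from the average response of drivers to advice. We ask what this average alone guarantees. We consider $n$ parallel links with unlimited storage and a mean route split that shifts monotonically away from congested links. The actual inflows are bounded and need only match this split over long time windows, which allows random compliance, bursty demand and delayed information. We give a minimax formula for the exact demand threshold below which every such inflow is stable. This threshold is at least the geometric mean of the throughput predicted by the mean model and the smallest link capacity, and the bound is sharp. On $n$ unit-capacity links, a predicted throughput of $n$ can therefore fall to $\sqrt n$, but no lower. We then consider drivers who comply at a fixed mean rate but refuse heavily congested detours. For them, filling the detours in a fixed order gives the best guarantee among all causal policies. With identical unit-capacity links and full compliance below the refusal density, this guarantee is asymptotic to $n/\ln n$, while symmetric load balancing guarantees at most $\sqrt n+1/2$.

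## I. INTRODUCTION

### A. Motivation

A traffic operator can estimate how many drivers follow a recommendation, on average, at a given level of congestion. It is much harder to learn how their choices are correlated, how they arrive in platoons, or how old their information is. A stability guarantee that uses only the mean response is therefore valuable.

Tang, Jin and Ozbay [1] proposed such a guarantee for two parallel links without spillback. Their compliance rate is random and depends on congestion. Their Theorem 1 states that the network is stable exactly when, at some density vector, each link's mean inflow is below its outflow. However, a fluctuating network need not stay near that vector. A detour can alternate between being empty, when its capacity is wasted, and being congested, when drivers refuse it. Both periods hurt the main road, even though the mean model is correct throughout. This paper determines how large the loss can be and which advice minimizes it.

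### B. Related work

The closest work is [1] and its sequel [2]. For networks with spillback, both derive separate stability and instability conditions from weighted sums of densities, and [2] observes numerically that the variance of compliance matters. Our weights take the form used there.

Deterministic networks with monotone routing are analyzed in [3], [4], and our Lemma 1(a) is a standard inequality of that theory. For queues with a specified probability law, stability is often studied by saturating some of the queues [5], [6]. We borrow this idea, but we have no stationary distribution over which to average. Routing errors with a fixed law can destabilize parallel servers [7], and old information can cause herding and oscillation [8], [9]. Our uncertainty model resembles the burstiness constraints of [10], [11], except that the reference rate depends on the state. We know of no earlier work that finds the worst-case throughput compatible with a given mean response, or the advice that maximizes it.

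### C. Our contributions

We study three questions for parallel links with unlimited storage:

1. Which demands are stable under all fluctuations around a given monotone mean split?
2. How far can this threshold lie below the prediction of the mean model?
3. Which advice makes the threshold largest?

Theorem 1 answers the first question, except at the threshold itself. Theorem 2 answers the second with a sharp square-root law. It also shows that bursty demand, random route choice and information delay can each cause a loss of this order on their own. Theorem 3 answers the third for drivers who comply at a fixed mean rate below a refusal density and never above it.

Along the way we show that the condition of [1, Theorem 1] is not sufficient in general. It does give the correct threshold in the setting of that paper's numerical example.

Section II sets up the model. Sections III–V treat the three questions in turn, and Section VI lists what remains open.

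## II. MODELING AND FORMULATION

Let $\mathcal E=\{1,\dots,n\}$, $n\ge2$, be a set of parallel links. Link $j$ has density $X_j(t)\ge0$, inflow $A_j(t)\geq 0$ and sending flow $f_j$. With step size $\delta>0$ and a deterministic initial state,

$$X_j(t+1)=X_j(t)+\delta\big(A_j(t)-f_j(X_j(t))\big).\tag{1}$$

**Assumption 1 (Sending flows).** Each $f_j$ is continuous, non-decreasing and bounded, with $0<\delta f_j(x)\le x$ for $x>0$.

The capacities are $Q_j=\sup f_j$. We write $Q_S=\sum_{j\in S}Q_j$, $Q=Q_{\mathcal E}$ and $Q_{\min}=\min_jQ_j$. The norm $|\cdot|$ is the 1-norm.

Advice and mean compliance together determine the *mean split* $p(x)$, a probability vector on $\mathcal E$.

**Assumption 2 (Mean split).** The map $p$ is uniformly continuous, and $p_j(x)$ is non-decreasing in $x_k$ for every $k\ne j$.

In [1], $n=2$ and $p_2=\beta_2\bar c$, where $\beta_2(x)$ is the share advised to take the minor link and $\bar c(x)$ is the mean compliance rate. The monotonicity assumed there implies ours.

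The criterion of [1], written for $n$ links, defines the *nominal throughput*

$$\bar\alpha=\sup\{\alpha:\ \exists\,\theta\in\mathbb R^n_{\ge0}\text{ such that }\alpha p_j(\theta)<f_j(\theta_j)\text{ for all }j\}.\tag{2}$$

We require the actual inflows to agree with the mean split only over long windows. Let $\mathcal F_t$ denote the history before $A(t)$ is drawn, including $X(t)$.

**Definition 1 (Unbiased inflow).** For $\alpha>0$, put $\xi(t)=A(t)-\alpha p(X(t))$ and

$$R(s,T)=\max_{s\le u\le v\le s+T}\Big|\sum_{u\le t<v}\xi(t)\Big|.$$

The inflow is *unbiased at demand $\alpha$* if there are a constant $B$ and a function $\rho(T)=o(T)$ such that $A_j(t)\le B$ and $\mathbb E[R(s,T)\mid\mathcal F_s]\le\rho(T)$ for all $j,t,s,T$.

A bounded inflow with $\mathbb E[A(t)\mid\mathcal F_t]=\alpha p(X(t))$ is unbiased, with $\rho(T)=O(\sqrt T)$ by Doob's inequality. So is one with conditional mean $\alpha p(X(t-\tau))$ for a fixed delay $\tau$, because the additional error telescopes.

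We next describe the split when a set $S$ of links is jammed. Write $x=(x_S,y)$, where $y$ lists the densities outside $S$.

**Lemma 1.** *Under Assumption 2 the following hold.*

*(a) If $x_j\ge x_j'$ for $j\in U$ and $x_j\le x'_j$ for $j\notin U$, then $\sum_{j\in U}p_j(x)\le\sum_{j\in U}p_j(x')$.*

*(b) For $j\notin S$, the function $p_j^S(y):=\sup_{x_S}p_j(x_S,y)$ is continuous. As $\min_{i\in S}x_i\to\infty$, $p_j(x_S,y)\to p^S_j(y)$ uniformly for bounded $y$.*

For $S=\emptyset$ we have $p^S=p$. The second lemma bounds what a link discharges under bursty demand. Both lemmas are proved in the Appendix.

**Lemma 2.** *Let the demands $D(t)$ be i.i.d., equal to $M$ with probability $\alpha/M$ and to $0$ otherwise. Fix $\tau\ge0$ and a non-increasing function $h$ with $h(0)>0$ and $h(\infty)=0$. Suppose that Assumption 1 holds, that $A_j(t)\le D(t)$, and that $\mathbb EA_j(t)\le\alpha\mathbb Eh(X_j(t-\tau))$ for $t\ge\tau$. Then, as $M\to\infty$,*

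$$\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb Ef_j(X_j(s))\le\Big(\frac1{Q_j}+\frac1{\alpha h(0)}\Big)^{-1}+o(1).$$

**Definition 2 (Stability).** The network is *stable* under a given inflow if

$$\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E|X(s)|<\infty,\tag{3}$$

and *unstable* otherwise.

## III. STABILITY ANALYSIS UNDER ALL UNBIASED INFLOWS

For nonempty $S\subseteq\mathcal E$, define

$$\alpha_S=\sup_{w\in[0,1]^{\mathcal E\setminus S}}\ \inf_{y\ge0}\ \frac{Q_S+\sum_{j\notin S}w_jf_j(y_j)}{1-\sum_{j\notin S}(1-w_j)p_j^S(y)},\qquad\alpha^*=\min_{S\ne\emptyset}\alpha_S.\tag{4}$$

A zero denominator gives $+\infty$, and $\alpha_{\mathcal E}=Q$. We call $\alpha^*$ the *guaranteed throughput*.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) If $\alpha<\alpha^*$, the network is stable under every inflow that is unbiased at demand $\alpha$. Given $B$ and $\rho$, the limit in (3) has a bound independent of the initial state.*

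*(ii) If $\alpha>\alpha^*$, there is a deterministic inflow, unbiased at demand $\alpha$ with bounded $\rho$, under which $\liminf_t|X(t)|/t>0$.*

The inflow in (ii) varies both the total demand and its split. We do not claim that i.i.d. demand attains the threshold in every network, although it does in the following one.

### A. Numerical example

Take the network of [1, Section III-A]. It has $\delta=0.1$, $f_1(x)=\min\{x,0.6\}$, $f_2(x)=\min\{0.8x,0.4\}$ and logit advice

$$\beta_2(x)=\frac{e^{-2x_2}}{e^{-x_1}+e^{-2x_2}}.$$

The inflows are $A_2(t)=D(t)\beta_2(X(t))C(t)$ and $A_1(t)=D(t)-A_2(t)$, with bounded i.i.d. demand of mean $\alpha$. Let the compliance rate $C(t+1)$ have the law $\mathrm{Beta}(1,1+X_2(t))$, so that $\bar c(x)=1/(2+x_2)$.

Taking $\theta_2=0.5$ and $\theta_1$ large in (2) gives $\bar\alpha=1$. In (4) we have $\alpha_{\{1,2\}}=1$, $\alpha_{\{2\}}=\infty$ and

$$\alpha_{\{1\}}=\sup_w\inf_y\frac{0.6+wf_2(y)}{1-(1-w)/(2+y)}.$$

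The choices $y=0$ and $y\to\infty$ bound the infimum by $\min\{1.2/(1+w),\,0.6+0.4w\}\le0.8$. The weight $w=1/2$ attains $0.8$, because $f_2(y)\ge0.4y/(2+y)$. Hence $\alpha^*=0.8$. Every bounded i.i.d. demand of mean below $0.8$ is therefore stable (Remark 1 handles the one-step lag in $C$).

Now take the demand of Lemma 2, with $h(y)=1/(2+y)$ and $\tau=1$. The total long-run discharge is at most

$$0.6+\frac{2\alpha}{5\alpha+4}+o(1).$$

For $\alpha>0.8$ and large $M$ this is less than $\alpha$, so the network is unstable.

This example satisfies the assumptions of [1] for links without spillback (take $d=0$ in its Assumption 4.1). Yet Theorem 1 of [1] predicts stability for all $\alpha<1$. The drift estimate in its proof, on $\{x_1>\theta_1,\ x_2\le\theta_2\}$, omits the steps in which $x_2$ crosses $\theta_2$. These steps contribute a term proportional to $x_1$.

Suppose instead that $\bar c$ is constant, as in the simulations of [1]. Then $w=0$ gives $\alpha^*\ge\min\{Q,Q_1/(1-\bar c)\}$, and $p_1\ge1-\bar c$ bounds $\bar\alpha$ above by the same number. Since $\alpha^*\le\bar\alpha$ by Theorem 2 below, nothing is lost in that case.

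### B. Proof of Theorem 1

Put $F(x)=\sum_jf_j(x_j)$ and

$$G_S(w,y)=Q_S+\sum_{j\notin S}\big[w_jf_j(y_j)+(1-w_j)\alpha p_j^S(y)\big].$$

Then $G_S-\alpha$ is the numerator in (4) minus $\alpha$ times the denominator, and the numerator is at least $Q_S$. If the ratio in (4) is at least $\alpha'>\alpha$, it follows that $G_S-\alpha\ge Q_S(1-\alpha/\alpha')>0$. If the ratio is at most $\alpha'<\alpha$, then $G_S-\alpha\le Q_S(1-\alpha/\alpha')<0$.

**Part (i).** Since $\alpha<\alpha^*$, there are $\gamma>0$ and weights $w^S$ with

$$G_S(w^S,y)\ge\alpha+2\gamma\quad\text{for all }S\ne\emptyset\text{ and all }y.\tag{5}$$

No density changes by more than $\Delta=\delta\max\{B,Q\}$ in one step. Define the discharge shortfall of a window by

$$W(s,T)=\Big((\alpha+\gamma)T-\sum_{s\le t<s+T}F(X(t))\Big)_+.$$

It is subadditive over adjacent windows and is at most $(\alpha+\gamma)T$. Let $\mathcal J(m,L)$ be the set of states in which at least $m$ densities are at least $L$.

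*Claim.* For $1\le m\le n$ and $\eta>0$, there are arbitrarily large $T$, each with some $L$, such that for all $s$,

$$\mathbb E[W(s,T)\mid\mathcal F_s]\le\eta T\quad\text{on }\{X(s)\in\mathcal J(m,L)\}.$$

We use downward induction on $m$. For $m=n$, (5) gives $Q\ge\alpha+2\gamma$. For any $T$ we then have $W(s,T)=0$ once $L$ is large.

Let $m<n$, and let $T',L'$ work for $m+1$ and $\eta$. Put $T=NT'$ for an integer $N$, and put $H=L'+\Delta T$. By (5) and Lemma 1(b), there is $L''\ge L'$ such that

$$F(x)+\sum_{j\notin S}(1-w_j^S)\big(\alpha p_j(x)-f_j(x_j)\big)\ge\alpha+\gamma\tag{6}$$

whenever $S$ has $m$ elements, $x_j\ge L''$ on $S$, and $x_j\le H$ off $S$. Set $L=L''+\Delta T$.

Suppose $X(s)\in\mathcal J(m,L)$, and let $S$ consist of $m$ links with density at least $L$. These densities stay at least $L''$ throughout the window. Cut the window into $N$ blocks of length $T'$. Call a block *low* if all densities outside $S$ are below $L'$ at its start. Every other block starts in $\mathcal J(m+1,L')$.

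If there are low blocks, let $u\le v$ be the starting times of the first and the last. On $[u,v]$ the densities outside $S$ are at most $H$, so (6) applies. By (1),

$$\alpha p_j(X(t))-f_j(X_j(t))=\frac{X_j(t+1)-X_j(t)}{\delta}-\xi_j(t).$$

Summing (6) over $u\le t<v$ therefore gives

$$W(u,v-u)\le nL'/\delta+R(s,T).\tag{7}$$

The block starting at $v$ has shortfall at most $(\alpha+\gamma)T'$, and no block before $u$ or after this one is low. Whether or not low blocks exist, we obtain

$$W(s,T)\le\frac{nL'}\delta+R(s,T)+(\alpha+\gamma)T'+\sum_{k=0}^{N-1}W(s+kT',T')\,\mathbf 1\{X(s+kT')\in\mathcal J(m+1,L')\}.$$

By the induction hypothesis, the conditional expectation is at most $nL'/\delta+\rho(T)+(\alpha+\gamma)T'+\eta T$. This is at most $2\eta T$ for all large $N$. Since $\eta$ was arbitrary, the claim follows.

Apply the claim with $m=1$, $\eta=\gamma/2$ and $T$ so large that $\rho(T)\le\gamma T/4$. Summing (1) over links and time gives

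$$|X(s+T)|-|X(s)|\le\delta\big(-\gamma T+W(s,T)+R(s,T)\big).$$

The increments of $Z_k=|X(kT)|$ thus have conditional mean at most $-\delta\gamma T/4$ when $Z_k\ge nL$. They are also bounded by $n\Delta T$. Hence

$$\mathbb EZ_{k+1}^2-\mathbb EZ_k^2\le-\tfrac12\delta\gamma T\,\mathbb EZ_k+\kappa,$$

with $\kappa$ independent of $k$ and $X(0)$. Summing over $k$ bounds the long-run average of $\mathbb EZ_k$ by $2\kappa/(\delta\gamma T)$. Between multiples of $T$ the norm changes by at most $n\Delta T$, which proves (i).

**Part (ii).** We need a balancing lemma, also proved in the Appendix.

**Lemma 3.** *Let $S\subseteq\mathcal E$ be possibly empty, let $\eta>0$, and let $Y$ be a finitely valued random vector of densities outside $S$. There are $S'\supseteq S$ and a finitely valued vector $Y'$ of densities outside $S'$, deterministic if $Y$ is, such that*

$$\alpha\mathbb Ep_j^{S'}(Y')+\eta\le\mathbb Ef_j(Y'_j)\quad(j\notin S'),\tag{8}$$

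$$Q_{S'}+\sum_{j\notin S'}\mathbb Ef_j(Y_j')\le Q_S+\sum_{j\notin S}\max\{\mathbb Ef_j(Y_j),\alpha\mathbb Ep_j^S(Y)\}+n\eta.\tag{9}$$

Choose $S$ with $\alpha>\alpha_S$. There is $\gamma>0$ such that every $w$ has some $y$ with $G_S(w,y)<\alpha-2\gamma$. By compactness of the cube, finitely many points $y$ suffice for all $w$. Since $G_S$ is affine in $w$, the minimax theorem gives a random vector $Y$ on these points with $\max_w\mathbb EG_S(w,Y)\le\alpha-2\gamma$. This maximum is the right side of (9) without the term $n\eta$.

Apply Lemma 3 with $\eta=\gamma/n$, and rename $S',Y'$ as $S,Y$. Perturb the values of $Y$ slightly so that all coordinates are positive. By continuity, for some $\varepsilon>0$,

$$\alpha\mathbb Ep_j^S(Y)\le\mathbb Ef_j(Y_j)-\varepsilon\quad(j\notin S),\qquad Q_S+\sum_{j\notin S}\mathbb Ef_j(Y_j)\le\alpha-\varepsilon.\tag{10}$$

Let $Y$ take the value $y^k$ with probability $\mu_k$. Start from $X(0)=0$. Divide time into cycles whose $k$th phase lasts $\lceil\mu_kP\rceil$ steps, where $P$ is large. For $j\notin S$, let $e_j(t)=-\sum_{s<t}\xi_j(s)$ be the flow owed to link $j$. Call $j$ *active* during a cycle if $e_j\ge0$ at its start. The inflows are as follows.

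- A link $j\in S$ receives $\alpha p_j(X(t))$.
- An inactive link receives nothing.
- In phase $k$, an active link receives the least non-negative inflow that makes $X_j(t+1)\ge y_j^k$.

The inflows, and the densities outside $S$, are bounded independently of $P$. A density above its target $y^k_j$ either falls by at least $\delta f_j(y_j^k)>0$ or lands on the target. After a number of steps independent of $P$, phase $k$ therefore has $X_j\le y_j^k$ for all $j\notin S$, with equality for active links. From then on, Assumption 2 gives $p_j(X)\le p_j^S(y^k)$ for every active $j$.

By (1) and (10), the change in $e_j$ over an active cycle is

$$\sum_t\big(\alpha p_j(X(t))-f_j(X_j(t))\big)+O(1)\le-\varepsilon P+O(1),$$

where $O(1)$ is independent of $P$. For large $P$ this is negative. Over an inactive cycle, $e_j$ cannot decrease. Its change within one cycle is bounded, so $e_j$ stays bounded for all time. Thus the inflow is unbiased with bounded $\rho$.

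Finally, (10) shows that each cycle discharges at most $(\alpha-\varepsilon)P+O(1)$. The total inflow up to time $t$ differs from $\alpha t$ by a bounded amount. For large $P$, $|X(t)|$ therefore grows linearly. ∎

**Remark 1.** In [1] the compliance lags the advice by one step, so $\mathbb E[A_2(t)\mid\mathcal F_t]=\alpha\beta_2(X(t))\bar c(X(t-1))$. Part (i) still holds if the advice is logit. Indeed, $\xi=\xi'+\xi''$, where $\xi'$ obeys the bound in Definition 1 and

$$\xi_2''(t)=-\xi_1''(t)=\alpha\bar c(X(t-1))\big(\beta_2(X(t))-\beta_2(X(t-1))\big).$$

For logit advice, $\xi''$ tends to zero uniformly when one density tends to infinity and the other stays below $H$. The proof uses individual components of $\xi$ only for (7), where the spare $\gamma$ between (5) and (6) absorbs $\xi''$ once $L''$ is enlarged. Elsewhere it uses only $\xi_1+\xi_2$, in which $\xi''$ cancels.

## IV. THROUGHPUT LOSS CAUSED BY FLUCTUATIONS

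We now compare the guaranteed throughput with the nominal one.

**Theorem 2.** *Let Assumption 1 hold. All splits below satisfy Assumption 2.*

*(i) For every split and every nonempty $S$, $\alpha_S\ge\sqrt{\bar\alpha Q_S}$. Moreover,*

$$\sqrt{\bar\alpha\,Q_{\min}}\ \le\ \alpha^*\ \le\ \bar\alpha.$$

*(ii) For every $a\in(Q_{\min},Q)$, the infimum of $\alpha^*$ over splits with $\bar\alpha\ge a$ equals $\sqrt{aQ_{\min}}$.*

*(iii) Let $f_j(x)=\min\{x,1\}$ and $n\ge4$. In each of the following cases, there are a split with $\bar\alpha\ge n-1$ and an inflow of the stated kind under which the network is unstable.*

- *(a) Bursty demand: $\alpha>\sqrt n$ and $A(t)=D(t)p(X(t))$, with bounded i.i.d. demand of mean $\alpha$.*
- *(b) Random route choice: $n=k^2$ for an integer $k$, $\delta=1$, the demand is a constant $\alpha\in(k,k+\frac12]$, and its random split has conditional mean $p(X(t))$.*
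- *(c) Old information: $\delta=\frac12$, $\alpha=4\lceil\sqrt{n/2}\,\rceil$ and $A(t)=\alpha p(X(t-12))$.*

The lower bound in (i) does not depend on the size of the fluctuations, the length of the delay, or the steepness of the drivers' response.

### A. Numerical example

Keep the links and the logit advice of Section III-A, and allow any mean compliance for which Assumption 2 holds. Since $\alpha_{\{2\}}=\infty$, part (i) gives $\alpha^*\ge\sqrt{0.6\,\bar\alpha}$. A nominal throughput of $1$ thus guarantees at least $0.774$. The smooth response of Section III-A, with $\alpha^*=0.8$, is already close to this bound.

### B. Proof of Theorem 2

**Part (i).** Fix $0<a<\bar\alpha$, and choose $\theta$ with $ap_j(\theta)<f_j(\theta_j)$ for all $j$. Given $S$ and $y$, put

$$U=\{j\notin S:y_j>\theta_j\},\qquad u=\sum_{j\in U}f_j(\theta_j).$$

Then $\sum_{j\notin S}f_j(y_j)\ge u$. Apply Lemma 1(a) to the set $S\cup U$ and the points $(x_S,y)$ and $\theta$, and let $x_S\to\infty$. This gives

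$$1-\sum_{j\notin S}p_j^S(y)\le\sum_{j\in S\cup U}p_j(\theta)\le\frac{Q_S+u}{a}.$$

In words, a link can push extra traffic onto $S$ only while it is itself discharging at a high rate.

Put $\lambda=\sqrt{aQ_S}$, and take every weight equal to $\lambda/(a+\lambda)$. The numerator in (4) is at least

$$Q_S+\frac{\lambda u}{a+\lambda}=\frac{\lambda(\lambda+Q_S+u)}{a+\lambda}.$$

The denominator is at most

$$\frac{\lambda}{a+\lambda}+\frac{a}{a+\lambda}\cdot\frac{Q_S+u}{a}=\frac{\lambda+Q_S+u}{a+\lambda}.$$

Hence $\alpha_S\ge\lambda$, and letting $a\uparrow\bar\alpha$ proves the lower bounds.

For the upper bound, let $\alpha<\alpha^*$, so that (5) holds. Apply Lemma 3 with $S=\emptyset$, $Y=0$ and $\eta=\gamma/n$. If $S'$ were nonempty, (8) and (9) would give $G_{S'}(w,Y')\le\alpha+\gamma$ for all $w$, contradicting (5). So $S'=\emptyset$, and by (8) the vector $\theta=Y'$ satisfies the inequalities in (2). Thus $\alpha\le\bar\alpha$.

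**Part (ii).** Label the links so that $Q_1=Q_{\min}$. Choose $\theta_j>0$ for $j\ge2$ with $\sum_{j\ge2}f_j(\theta_j)=a-Q_1$. Let $\chi_j$ equal $1$ on $[0,\theta_j]$, equal $0$ on $[\theta_j+\varepsilon,\infty)$, and be linear in between. Set $p_j(x)=f_j(\theta_j)\chi_j(x_j)/a$ for $j\ge2$, and give the remainder to link 1. Taking $\theta_1$ large shows that $\bar\alpha\ge a$.

For $S=\{1\}$ and any $w$, put $z=Q_1+\sum_{j\ge2}w_jf_j(\theta_j)$. The ratio in (4) equals $aQ_1/z$ at $y=0$. At $y_j=\theta_j+\varepsilon$ it equals $z+o(1)$ as $\varepsilon\to0$, uniformly in $w$. The smaller of these is at most $\sqrt{aQ_1}+o(1)$. Part (i) gives the matching lower bound.

**Part (iii)(a).** Let $\chi(x)=\min\{1,(2-x)_+\}$. Set $p_j=\chi(x_j)/n$ for $j\ge2$, and give the remainder to link 1. Then $\bar\alpha=n$. By Lemma 2, the total long-run discharge is at most $1+(n-1)\alpha/(\alpha+n)+o(1)$. This is less than $\alpha$ when $\alpha^2>n$ and $M$ is large.

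**Part (iii)(b).** Use the same form of split, with $\chi$ now falling linearly from $1$ at $1-1/n$ to $0$ at $1$. Then $\bar\alpha\ge n-1$. In each step, send the whole demand to one link, drawn from $p(X(t))$.

Write $\alpha=k+r$ and start empty. A link $j\ge2$ with density $0$ or $r$ is drawn with probability $1/n$, and otherwise moves to density $0$. Once drawn, it passes through the densities $k+r,\dots,1+r$, and during these $k$ steps it cannot be drawn. By the renewal theorem its long-run inflow is $\alpha/(n+k)$. The long-run inflow of link 1 is therefore

$$\alpha\Big(1-\frac{n-1}{n+k}\Big)=\frac\alpha k>1.$$

**Part (iii)(c).** Let $m=\lceil\sqrt{n/2}\,\rceil$, so that $2m\le n$, and take $\chi$ as in (a). Set

$$p_j=\frac{\chi(x_j)}{2m}\quad(2\le j\le m+1),\qquad p_1=\frac1n+\sum_{j=2}^{m+1}\Big(\frac1n-p_j\Big)_+.$$

The other links share equally the remainder $1-1/n-\sum_{j=2}^{m+1}\max\{p_j,1/n\}$, which is positive. Assumption 2 holds. All shares equal $1/n$ when every density is $2-2m/n\ge1$, so $\bar\alpha=n$.

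Since $\alpha=4m$, the density of each link $2,\dots,m+1$ obeys

$$x(t+1)=x(t)+\chi(x(t-12))-\tfrac12\min\{x(t),1\}.$$

Start from the constant history $x\equiv2$. Suppose that $x(t)<2$ and that $x\ge2$ at the preceding 12 times. Nothing enters in steps $t,\dots,t+11$, so $x\le1$ at times $t+2,\dots,t+12$. The inflow term then equals $1$ in steps $t+14,\dots,t+24$. This gives $x(t+15)\ge1$, followed by ten increases of $1/2$, so $x(t+25)\ge6$. The density falls by at most $1/2$ per step. Hence $x\ge2$ at the 17 times $t+17,\dots,t+33$.

The argument repeats whenever $x$ next drops below $2$. In the long run $x\ge2$ at least half of the time. Link 1 then receives on average at least $\alpha(1+m/2)/n>2m^2/n\ge1$. ∎

## V. ADVICE WITH THE BEST GUARANTEE

We now fix the drivers' behavior and optimize the advice. Link 1 is the major link and links $2,\dots,n$ are detours. At time $t$ the operator issues an $\mathcal F_t$-measurable probability vector $\beta(t)$.

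**Assumption 3 (Refusal of congested detours).** There are $c\in(0,1]$ and $0<K_0<K$ such that $f_j(K_0)=Q_j$ for $j\ge2$, and the mean split is

$$p_j(t)=c\,\beta_j(t)\,\mathbf 1\{X_j(t)<K\}\quad(j\ge2),\qquad p_1(t)=1-\sum_{j\ge2}p_j(t).$$

Let $\chi$ equal $1$ on $[0,K_0]$, equal $0$ on $[K,\infty)$, and be linear in between. *Priority advice* is

$$\beta_j(x)=\chi(x_j)\prod_{2\le i<j}(1-\chi(x_i))\quad(j\ge2),$$

with the remainder directed to link 1. It is a continuous version of ordered hunting in telephone exchanges [12], and its mean split satisfies Assumption 2.

Let $\alpha^\circ$ be the positive root of

$$(1-c)\alpha+c\alpha\prod_{j=2}^n\frac{c\alpha}{c\alpha+Q_j}=Q_1.\tag{11}$$

The root is unique because the left side increases strictly from $0$ to $\infty$.

**Theorem 3.** *Let Assumptions 1 and 3 hold.*

*(i) If $\alpha<\alpha^\circ$, priority advice keeps the network stable under every inflow that is unbiased at demand $\alpha$.*

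*(ii) If $\alpha>\alpha^\circ$, then for every advice policy there is a bounded inflow with $\mathbb E[A(t)\mid\mathcal F_t]=\alpha p(t)$ under which the network is unstable.*

*(iii) Let the links be identical with unit capacity, and let $c=1$. Then $\alpha^\circ\sim n/\ln n$ as $n\to\infty$. In contrast, suppose that the advice gives the detours equal shares whenever their densities are all equal. For every $\alpha\ge\sqrt n+\frac12$, some bounded i.i.d. demand of mean $\alpha$, with $A(t)=D(t)p(t)$ and $X(0)=0$, then makes the network unstable.*

The policy in (ii) may be non-monotone and may use the whole history. The inflow that defeats it has history-dependent platoon sizes. Since (11) is symmetric in the detours, every priority order is optimal.

### A. Numerical example

Take 100 identical unit-capacity links and $c=1$. Priority advice has nominal throughput $100$, as one sees by choosing $\chi(\theta_j)=1/(n-j+2)$. So does the symmetric advice $\beta_j=\chi(x_j)/n$. The mean model cannot distinguish them.

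By Theorem 3, priority advice guarantees $\alpha^\circ\approx28.9$, and no advice guarantees more. The symmetric advice guarantees at most $10.5$, and so does logit advice with equal parameters.

### B. Proof of Theorem 3

**Part (i).** By Theorem 1 it suffices to show that $\alpha_S\ge\alpha^\circ$ for all $S$. Put $\lambda=c\alpha^\circ$ and

$$b_1=Q_1-(1-c)\alpha^\circ,\qquad b_j=b_{j-1}(1+Q_j/\lambda)\quad(2\le j\le n).$$

By (11), $0<b_1<\dots<b_n=\lambda$. Take $w_j=b_{j-1}/\lambda$ for $2\le j\le n+1$. These weights lie in $[0,1]$, with $w_{n+1}=1$ and $b_j-b_{j-1}=w_jQ_j$.

First let $S=\{1\}$ and fix $y$. Let $J$ equal $j\in\{2,\dots,n\}$ with probability $\beta_j$, and $n+1$ with probability $\beta_1$. The denominator in (4) is $1-c+c\,\mathbb Ew_J$. Multiplying it by $\alpha^\circ$ gives

$$(1-c)\alpha^\circ+\mathbb Eb_{J-1}=Q_1+\sum_{j=2}^nw_jQ_j\Pr(J>j).$$

If $\Pr(J>j)>0$, then $\chi(y_j)<1$, and so $f_j(y_j)=Q_j$. The right side is therefore at most the numerator in (4), which proves $\alpha_{\{1\}}\ge\alpha^\circ$.

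If $S$ contains link 1 and some detours, apply this inequality with $y_j=K$ on those detours. Moving them into $S$ leaves the denominator unchanged and does not decrease the numerator. If $1\notin S$, the jammed links receive nothing, and $w=0$ gives $\alpha_S=\infty$.

**Part (ii).** We make platoons shorter as more detours fill up. A detour filled later is then busy almost only while the earlier ones are still busy.

Put $\lambda=c\alpha$ and $M_k=M^{n-k}$ for $0\le k\le n-1$, with $M$ large. We maintain an ordered list of detours, initially empty. In every step link 1 receives $(1-c)\alpha$. In addition, if the list has length $k$, a platoon of size $M_k$ arrives with probability $\lambda/M_k$. It takes detour $j$ with probability $p_j(t)/c$, and link 1 otherwise. This inflow is bounded and has conditional mean $\alpha p(t)$.

If the platoon takes detour $j$, then $X_j\ge K$ at the next

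$$d_{kj}=\big\lfloor(M_k-K/\delta)/Q_j\big\rfloor$$

times. We append $j$ to the list for that long. When an entry expires, we delete it and all later entries, including one appended in the same step. Listed detours have $p_j(t)=0$, so no detour is listed twice.

Choose a sequence of horizons along which the time-averaged expected inflow of link 1 tends to its lower limit. Pass to a subsequence along which the following expected time averages converge for every list $\sigma$:

- $u_\sigma$, the fraction of time the list equals $\sigma$;
- $U_\sigma$, the fraction of time the list begins with $\sigma$;
- $a_{\sigma,j}$, the platoon flow into link $j$, counted only when the list equals $\sigma$;
- $V_\sigma$, the platoon flow into link 1, counted only when the list begins with $\sigma$.

Write $\sigma j$ for $\sigma$ followed by $j$. Below, sums and products over $j$ run over the detours not in $\sigma$. By construction,

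$$U_\sigma=u_\sigma+\sum_jU_{\sigma j},\qquad\lambda u_\sigma=a_{\sigma,1}+\sum_ja_{\sigma,j},\qquad V_\sigma=a_{\sigma,1}+\sum_jV_{\sigma j}.\tag{12}$$

Let $\sigma$ have length $k$. Entries that extend it to $\sigma j$ are created at rate $a_{\sigma,j}/M_k$. Each lasts $d_{kj}$ steps unless an earlier entry expires first, which cannot happen for $k=0$. For $k\ge1$, entries in the first $k$ positions are created at a total rate of at most $\lambda/M_{k-1}=\lambda/(MM_k)$. On expiring, each deletes at most one entry in position $k+1$. Hence

$$U_{\sigma j}\ge\frac{d_{kj}}{M_k}\Big(a_{\sigma,j}-\frac\lambda M\Big)\ge\frac{a_{\sigma,j}}{Q_j}-O(1/M),\tag{13}$$

with a constant that does not depend on the advice.

Put $P_\sigma=\prod_j\lambda/(\lambda+Q_j)$, so that $\lambda P_{\sigma j}=(\lambda+Q_j)P_\sigma$. We show that $V_\sigma\ge\lambda P_\sigma U_\sigma-O(1/M)$ by downward induction on the length of $\sigma$. By (12), the induction hypothesis and (13),

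$$\begin{aligned}V_\sigma&\ge a_{\sigma,1}+P_\sigma\sum_j(\lambda+Q_j)U_{\sigma j}-O(1/M)\\&\ge P_\sigma\Big(a_{\sigma,1}+\sum_ja_{\sigma,j}+\lambda\sum_jU_{\sigma j}\Big)-O(1/M)\\&=\lambda P_\sigma U_\sigma-O(1/M).\end{aligned}$$

For a full list the sums are empty, so the same computation gives the base case.

The empty list has $U_\emptyset=1$. The long-run inflow of link 1 is thus at least the left side of (11) minus $O(1/M)$. For $\alpha>\alpha^\circ$ and large $M$ this exceeds $Q_1$, and $\mathbb EX_1(t)$ grows linearly.

**Part (iii).** Equation (11) becomes $\ln\alpha^\circ=(n-1)\ln(1+1/\alpha^\circ)$. It follows that $\alpha^\circ\to\infty$ and $\alpha^\circ\ln\alpha^\circ\sim n$, and hence $\alpha^\circ\sim n/\ln n$.

Under the symmetric advice, the detour densities remain equal. Lemma 2 then applies with $h(x)=\mathbf 1\{x<K\}/(n-1)$. The total long-run discharge is at most

$$1+\frac{(n-1)\alpha}{\alpha+n-1}+o(1).$$

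For large $M$ this is less than $\alpha$ whenever $\alpha^2-\alpha>n-1$, which holds for $\alpha\ge\sqrt n+\frac12$. ∎

## VI. CONCLUDING REMARKS

On parallel links with unlimited storage, a monotone mean response guarantees the throughput (4). This can be as small as $\sqrt{\bar\alpha Q_{\min}}$, but no smaller. When drivers refuse congested detours as in Assumption 3, policies with the same nominal throughput can have very different guarantees, and priority advice has the best one.

We have not decided stability at the threshold itself, and we have not treated spillback. It also remains open to find the exact worst case for a given network when the demand must be i.i.d., or when platoon sizes and delays have known bounds.

## APPENDIX

### A. Proof of Lemma 1

(a) Let $z=x\vee x'$ be the componentwise maximum. Passing from $x$ to $z$ raises only densities outside $U$, so the total share of $U$ does not fall. Passing from $x'$ to $z$ raises only densities in $U$, so no share outside $U$ falls, and the total share of $U$ does not rise. Thus $\sum_Up_j(x)\le\sum_Up_j(z)\le\sum_Up_j(x')$.

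(b) The functions $p_j(L\mathbf 1,\cdot)$ increase to $p_j^S$ as $L\to\infty$. They share a modulus of continuity, so the limit is continuous and the convergence is uniform on bounded sets. If $\min_{i\in S}x_i\ge L$, then $p_j(L\mathbf 1,y)\le p_j(x_S,y)\le p_j^S(y)$. ∎

### B. Proof of Lemma 2

Put $L=\sqrt M$. Choose horizons along which the average of $\mathbb Ef_j(X_j)$ tends to its upper limit $\varphi$ and the average of $\Pr(X_j\le L)$ tends to some $q$. Long-run outflow cannot exceed long-run inflow, so

$$\varphi\le\alpha h(0)q+\alpha h(L).$$

Between two bursts the link only drains. The discharge at times with $X_j\le L$ therefore totals at most $L/\delta$ in each such interval. Bursts occur at rate $\alpha/M$, so

$$\varphi\le Q_j(1-q)+\frac{\alpha L}{\delta M}.$$

Divide the first inequality by $\alpha h(0)$ and the second by $Q_j$, and add. This gives

$$\varphi\Big(\frac1{\alpha h(0)}+\frac1{Q_j}\Big)\le1+\frac{h(L)}{h(0)}+\frac{\alpha L}{\delta MQ_j}=1+o(1).\qquad∎$$

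### C. Proof of Lemma 3

If $S=\mathcal E$ there is nothing to prove. Otherwise, for $z\in[0,L]^{\mathcal E\setminus S}$ put

$$v_j(z)=\alpha\mathbb Ep_j^S(Y\vee z)+\eta-\mathbb Ef_j(Y_j\vee z_j).$$

The map that sends $z$ to the projection of $z+v(z)$ onto the cube is continuous. By Brouwer's theorem it has a fixed point $z^L$. At this point $v_j\le0$ if $z_j^L<L$, and $v_j\ge0$ if $z_j^L>0$.

Let $U=\{j:z_j^L>0\}$. The vector $Y\vee z^L$ is obtained from $Y$ by raising only coordinates in $U$. Lemma 1(a), in the limit $x_S\to\infty$, gives

$$\sum_{j\in U}\mathbb Ef_j(Y_j\vee z^L_j)\le\alpha\sum_{j\in U}\mathbb Ep_j^S(Y\vee z^L)+n\eta\le\alpha\sum_{j\in U}\mathbb Ep_j^S(Y)+n\eta.$$

The coordinates outside $U$ are unchanged. Hence $Q_S+\sum_{j\notin S}\mathbb Ef_j(Y_j\vee z_j^L)$ is at most the right side of (9).

Let $L\to\infty$ along a sequence on which $z^L\to z\in[0,\infty]^{\mathcal E\setminus S}$. Put $S'=S\cup\{j:z_j=\infty\}$, and put $Y'_j=Y_j\vee z_j$ for $j\notin S'$. The preceding bound becomes (9). For $j\notin S'$ we eventually have $z_j^L<L$, so $v_j(z^L)\le0$. By Lemma 1(b), $p_j^S(Y\vee z^L)\to p_j^{S'}(Y')$, and (8) follows. ∎
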